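\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Consistency and Duplication Determine Feature Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two demands on feature importance pull in opposite directions. The explanation of a population should agree with the explanations of its parts, and recording a feature twice should not distort the division of credit. The Shapley value meets the first demand and fails the second. Marginal Contribution Importance was designed for redundant features, and Harel, Obolski and Gilad-Bachrach showed that it fails the first. They asked which meaningful properties can hold together.

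We show that natural forms of the two demands can be met together, and in exactly one way. We require that pooling populations preserves their common explanations, that copies of a feature share its importance, that importance lies between the smallest and largest marginal contribution, and continuity. On the class of all monotone value functions, one set-valued score has these four properties. It is a weighted Shapley value whose weights are its own output, and it is a single vector for almost every value function. This fixed-point equation can have several solutions. The properties select precisely the global maximizers of an explicit potential, which need not be concave. We also derive a unique local score that averages exactly to the global one, and show that every explanation of the data is an explanation of some optimal model.
\end{abstract}

\section{Introduction}

A \emph{feature importance} score turns the predictive value of sets of features into one number per feature. The common scores differ in how they summarize marginal contributions. The bivariate score uses the contribution to the empty set, and ablation uses the contribution to all other features. The Shapley value takes an average~\cite{shapley,lundberg,covert}, and Marginal Contribution Importance (MCI) takes the maximum~\cite{catav}.

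Harel, Obolski and Gilad-Bachrach~\cite{harel} asked whether one theory can cover local and global explanations, of both models and data. They found two obstacles. MCI does not commute with averaging over a population. In addition, two perfect models that read different copies of a feature cannot both have the same SHAP scores as the data. They traced both obstacles to redundant features, pointed out that the data-local setting lacked a score, and left open which meaningful properties are mutually consistent.

Returning to the Shapley value does not remove the difficulty. Let the target be the XOR of two fair bits, so that each bit receives $1/2$. If the first bit is recorded $k$ times, its copies together receive $1/(k+1)$. Thus the conclusion depends on how often a quantity happened to be measured. In this work we show that consistency across populations is compatible with sharing credit among duplicates, and that the combination determines the score (Table~\ref{tab:scores}).

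\begin{table}[t]
\centering
\caption{Scores and the properties of Section~\ref{sec:props}. The first four scores fail even the weak form of Duplication in which only the total importance of the copies is preserved. The Weber set~\cite{weber} is the convex hull of the marginal contribution vectors of all orderings.}
\label{tab:scores}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Marginal & Population & & \\
Score & Range & Consistency & Duplication & Continuity\\
\midrule
Bivariate & yes & yes & no & yes\\
Ablation & yes & yes & no & yes\\
Shapley & yes & yes & no & yes\\
MCI & yes & no & no & yes\\
Weber set & yes & no & yes & yes\\
Self-weighted (Definition~\ref{def:psi}) & yes & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Several lines of work are related. UMFI~\cite{janssen} and MinShap~\cite{zheng} are further scores designed for redundant features, and Caraker et al.~\cite{caraker} prove an impossibility for rankings under collinearity. In data markets, robustness to replication has been obtained by discounting the Shapley value~\cite{agarwal} or by using other semivalues~\cite{han}. The payoffs then no longer sum to the total value. Our choice of properties follows an idea from voting. Brandl, Brandt and Seedig~\cite{bbs} showed that consistency across electorates and consistency under cloning characterize maximal lotteries. Our Population Consistency is Young's consistency axiom~\cite{young}, stated for value functions.

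The closest results come from cooperative game theory. Fixed points of the weighted Shapley value~\cite{kalai} were introduced by Vorob'ev and Liapounov~\cite{vorobev} as \emph{proper Shapley values}. Van den Brink, Levínský and Zelený proved their existence for monotone games~\cite{brink15}, and characterized the positive ones by affine invariance and a proportionality axiom~\cite{brink20}. The positive vectors that our score returns are proper Shapley values of the dual game. For coverage functions our score is, up to normalization, the \emph{diversity value} of Guerdjikova and Nehring~\cite{gn}, also known as the Nash product rule. They characterized it on that domain using conditions that include reinforcement and a core condition (see the account in~\cite{nash}). Coverage functions express redundancy but no synergy, so they exclude XOR, and their potential is concave. To our knowledge, the characterization by duplication is new, as is the selection among fixed points when concavity fails. That selection is the main difficulty of the proof.

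Section~\ref{sec:framework} sets up the framework. Section~\ref{sec:global} states the properties and the uniqueness theorem. Sections~\ref{sec:local} and~\ref{sec:model} return to the local-global and data-model relations. Complete proofs are in the Appendix.

This work makes two contributions. (1) We prove that four properties determine a score on all monotone value functions (Theorem~\ref{thm:main}). We do not assume linearity, efficiency, proportionality, or that the score optimizes anything. (2) We show that this score has a unique local counterpart, which supplies a data-local score (Theorem~\ref{thm:local}), and that it satisfies a form of data-model consistency (Theorem~\ref{thm:model}).

\section{Framework}
\label{sec:framework}

Let $F$ be a finite nonempty set of features. A \textbf{value function} is a map $w:2^F\to\R$ with $w(\emptyset)=0$. The marginal contribution of $i\notin S$ is $\Delta_iw(S)=w(S\cup\{i\})-w(S)$. We call $w$ \emph{monotone} if all marginal contributions are nonnegative, and \emph{strict} if all are positive. As in~\cite{harel}, each data point $x$ has a local value function $\nu_x$, and the global value function is $\nu=\E[\nu_x]$. Global value functions are monotone, while local ones need not be. For example, if $x$ has label $y$ and $\nu_x(S)=\log\frac{P(y\mid x_S)}{P(y)}$, then $\nu(S)=I(X_S;Y)$.

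Every monotone $\nu$ arises from data in this way. Indeed, $\nu$ is a positive combination of the indicators of its upper level sets. Each term is realized by a secret-sharing scheme~\cite{ito} whose secret has the required entropy, and independent schemes add. Pooling two populations, with the source of each point known to the predictor, gives a convex combination of their value functions.

A \textbf{score} $\Phi$ assigns a nonempty set $\Phi(\nu)\subseteq\R^F$ of \emph{explanations} to every monotone $\nu$ on every $F$. We allow sets in order to express ties. For $p\in\R^F$ write $p(T)=\sum_{i\in T}p_i$. This identifies $p$ with an \emph{additive} value function. A vector is \emph{positive} if all its coordinates are, and $\R_+=[0,\infty)$.

For nonempty $T\subseteq F$, let $u_T(S)$ be $1$ if $S\cap T\ne\emptyset$ and $0$ otherwise. Every value function has a unique expansion
\begin{equation}\label{eq:basis}
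w=\sum_{T\neq\emptyset}a_Tu_T,\qquad\text{where}\qquad \sum_{\emptyset\ne T\subseteq Z}a_T=w(F)-w(F\setminus Z)\quad\text{for all }Z\subseteq F .
\end{equation}
Coverage functions are those with all $a_T\ge0$. The XOR example is $u_{\{1\}}+u_{\{2\}}-u_{\{1,2\}}$.

Given $p\in\R_+^F$, reveal each feature $i$ at an independent exponential time with rate $p_i$. Let $S_t$ be the set revealed by time $t$. The \textbf{weighted Shapley value} $\Sh^p_i(w)$ is the expected marginal contribution of $i$ to the features revealed before it. Features of rate zero belong to no $S_t$, and for this purpose are placed last in uniformly random order. For positive $p$, this is the dual weighted value of~\cite{kalai}. The map $\Sh^p$ is linear, and its coordinates sum to $w(F)$. Under $u_T$ the first member of $T$ receives all the credit, so
\begin{equation}\label{eq:sh}
\Sh^p_i(w)=\sum_{T\ni i}a_T\,\frac{p_i}{p(T)}\qquad\text{whenever }p_i>0 .
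\end{equation}

\section{The Global score}
\label{sec:global}

\subsection{Expected properties}
\label{sec:props}

\begin{property}[Marginal Range]\label{p:range}
For every $p\in\Phi(\nu)$ and $i\in F$,
\[\min_{S\not\ni i}\Delta_i\nu(S)\le p_i\le\max_{S\not\ni i}\Delta_i\nu(S).\]
\end{property}
The upper bound is MCI. In particular, a feature that never contributes receives zero.

\begin{property}[Population Consistency]\label{p:pop}
Let $\nu_1,\nu_2$ be monotone value functions on $F$ with $\Phi(\nu_1)\cap\Phi(\nu_2)\neq\emptyset$. Then, for every $0<\alpha<1$,
\[\Phi\big(\alpha\nu_1+(1-\alpha)\nu_2\big)=\Phi(\nu_1)\cap\Phi(\nu_2).\]
\end{property}
If two hospitals have explanations in common, these are the explanations of their pooled patients. Nothing is required when they have none in common. For single-valued scores, this follows from the local-global consistency of~\cite{harel}, which requires the score to commute with every average.

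For a surjection $\pi:G\to F$, regard $a\in G$ as a copy of the feature $\pi(a)$. Put $\nu^\pi(S)=\nu(\pi(S))$, and for $r\in\R^G$ put $(\pi r)_i=r(\pi^{-1}(i))$.

\begin{property}[Duplication]\label{p:dup}
$\Phi(\nu^\pi)=\{r\in\R_+^G:\pi r\in\Phi(\nu)\}$.
\end{property}
The copies of a feature share its importance, and other features are unaffected. The data cannot distinguish between copies, so every division is allowed. This includes crediting one copy, as lasso regression may do, and crediting all equally, as ridge regression does. MCI treats copies differently: it gives each of them the full importance of the original.

\begin{property}[Continuity]\label{p:cont}
If $\nu_k\to\nu$ on a fixed $F$, $p_k\in\Phi(\nu_k)$ and $p_k\to p$, then $p\in\Phi(\nu)$.
\end{property}
This makes the score stable under estimation of $\nu$, and makes near-copies behave like copies.

\subsection{The uniqueness theorem}

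\begin{definition}\label{def:psi}
For monotone $\nu$ and $p\in\R_+^F$, define the potential
\begin{equation}\label{eq:int}
W_\nu(p)=\int_0^\infty\frac{\E[\nu(S_t)]-\nu(F)(1-e^{-t})}{t}\,dt\;-\;p(F)\ \in[-\infty,\infty).
\end{equation}
The \emph{self-weighted score} is $\Psi(\nu)=\operatorname*{arg\,max}_{p\in\R_+^F}W_\nu(p)$.
\end{definition}
Informally, $\Psi$ divides a measurement budget among the features so that their value is revealed as early as possible, on a logarithmic time scale. For positive $p$, Frullani's integral gives
\begin{equation}\label{eq:pot}
W_\nu(p)=V_\nu(p)-p(F),\qquad V_\nu(p)=\sum_Ta_T\log p(T).
\end{equation}
The following proposition explains the name.

\begin{proposition}\label{prop:basic}
The set $\Psi(\nu)$ is nonempty, and every $p\in\Psi(\nu)$ satisfies
\[p=\Sh^p(\nu),\qquad p(F)=\nu(F),\qquad \nu(\operatorname{supp}p)=\nu(F).\]
For Lebesgue-almost every monotone $\nu$, the set $\Psi(\nu)$ is a single vector.
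\end{proposition}

\begin{theorem}\label{thm:main}
A score satisfies Properties~\ref{p:range}--\ref{p:cont} if and only if it equals $\Psi$. A score that satisfies Properties~\ref{p:range}--\ref{p:dup} is contained in $\Psi$ on every strict value function, and hence equals $\Psi$ almost everywhere.
\end{theorem}

\begin{proof}[Proof sketch]
The potential is affine in $\nu$, and the first of several copies arrives at the sum of their rates. These facts give Population Consistency and Duplication for $\Psi$.

Conversely, let $\Phi$ have the properties. Duplicating additive functions and pooling them determines $\Phi$ on an open set of coverage functions. Mixing a little of $\nu$ into such a function shows that every positive $p\in\Phi(\nu)$ is a critical point of $W_\nu$. This determines $\Phi$ on strict value functions with only one critical point.

Now suppose that $W_\nu(q)>W_\nu(p)$. After duplicating the features many times, we construct four strict value functions $\mu_1,\dots,\mu_4$, each with one critical point, such that
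\[\alpha\,\nu^\pi+(1-\alpha)\,\frac{\mu_1+\mu_2}{2}=\frac{\mu_3+\mu_4}{2}.\]
The critical point of $\mu_1$ and $\mu_2$ is a division of $p$ among the copies. That of $\mu_3$ and $\mu_4$ is close to a division of $q$. Population Consistency then gives two different answers for the same value function. The complete proof is in Appendices~\ref{app:exist} and~\ref{app:unique}.
\end{proof}

\subsection{Discussion of the global score}

The fixed-point equation alone does not determine the answer. Let $\nu(S)=1$ if $S$ contains $\{1,2\}$ or $\{3,4,5\}$, and $\nu(S)=0$ otherwise. Both $(\frac12,\frac12,0,0,0)$ and $(0,0,\frac13,\frac13,\frac13)$ are fixed points. Their potentials are $-1-\log4$ and $-1-\log8$. The properties therefore reject the explanation by three features, although none of them mentions parsimony.

For the same reason, a degraded copy receives nothing. Suppose that $i$ adds no value whenever $j$ is present, and that $\nu(\{i\})<\nu(\{j\})$. Moving the rate of $i$ to $j$ never decreases $\nu(S_t)$, and increases it on the event $S_t=\{i\}$. Hence $p_i=0$ for every $p\in\Psi(\nu)$. An analyst who wants every informative feature to receive credit must give up one of the four properties.

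None of the first three properties can be dropped. The Shapley value fails only Duplication, the Weber set fails only Population Consistency, and the constant score $\R_+^F$ fails only Marginal Range. By Theorem~\ref{thm:main}, Continuity matters only on a set of measure zero.

\section{The Local-Global relation}
\label{sec:local}

In~\cite{harel}, the local score of $x$ depends on $\nu_x$ alone. To see why this is too restrictive, take $\nu_1=u_{\{1,2\}}$ and $\nu_2=u_{\{1\}}+u_{\{2\}}-u_{\{1,2\}}$. Their average is the additive function $(\frac12,\frac12)$. Under Marginal Range and Duplication, $\nu_1$ has a segment of explanations, while the average has only one. So explanations chosen separately for the parts need not average to an explanation of the whole. The same example shows that MCI fails Population Consistency, since it gives $(1,1)$ on both parts and $(\frac12,\frac12)$ on the average.

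\subsection{Expected properties}

We let the local score depend also on the global explanation. A \textbf{local score} assigns a vector $\psi(w,p)\in\R^F$ to each value function $w$ and each positive vector $p$.

\begin{property}[Local Additivity]\label{p:locadd}
If $w$ is additive, then $\psi(w,p)=w$.
\end{property}

\begin{property}[Importance Consistency]\label{p:imp}
For every distribution of local value functions with monotone mean $\nu$, and every positive $p\in\Psi(\nu)$, we have $\E[\psi(\nu_x,p)]=p$.
\end{property}
This is the exact averaging requirement of~\cite{harel}, with the additional argument $p$.

\subsection{The data-local score}

\begin{theorem}\label{thm:local}
The only local score with Properties~\ref{p:locadd} and~\ref{p:imp} is $\psi(w,p)=\Sh^p(w)$. The identity $\E[\Sh^p(\nu_x)]=p$ holds for every $p\in\Psi(\nu)$, including those with zero coordinates.
\end{theorem}
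The proof is in Appendix~\ref{app:rest}. It uses a perturbation argument in the style of Osband's principle for identification functions~\cite{osband}.

\subsection{Discussion of the local-global relation}

To explain an individual, reveal the features in random order, with rates equal to their global importance, and record the expected contribution of each. These contributions sum to $\nu_x(F)$, and their population average is the global importance. The local value functions may have any signs. With pointwise mutual information, the construction involves only the data distribution, so it fills the data-local quadrant of~\cite{harel}. It measures evidence about the observed outcome and does not identify individual causal effects.

\section{The Data-Model relation}
\label{sec:model}

\subsection{Expected properties}

Let $\nu$ be the value function of the data. We represent the Bayes-optimal model that reads only $R\subseteq F$ by $\nu|_R(S)=\nu(S\cap R)$, so the features it ignores contribute nothing. The model is \emph{perfect} if $\nu(R)=\nu(F)$. The example of~\cite{harel} shows that all perfect models cannot be required to have the same scores as the data. We ask instead that each explanation of the data be obtainable from a perfect model that suggests no false explanation.

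\begin{property}[Data-Model Attainability]\label{p:dm}
For every $p\in\Phi(\nu)$ there is a perfect model $R$ with $p\in\Phi(\nu|_R)\subseteq\Phi(\nu)$.
\end{property}

\subsection{The data-model theorem}

\begin{theorem}\label{thm:model}
For every perfect model $R$, the set $\Psi(\nu|_R)$ consists of the maximizers of $W_\nu$ among vectors supported in $R$. Consequently, $\Psi$ satisfies Property~\ref{p:dm}, with $R=\operatorname{supp}p$.
\end{theorem}
The proof is in Appendix~\ref{app:rest}.

\subsection{Discussion of the data-model relation}

For two identical features of value one, the models that read a single copy have explanations $(1,0)$ and $(0,1)$. The explanations of the data form the segment between them, so both models are now compatible with the data.

Some perfect models still disagree with the data. If $Y=X_3=X_1\oplus X_2$ for independent fair bits $X_1,X_2$, then the data have the single explanation $(0,0,1)$. The model that reads $\{1,2\}$ has the explanation $(\frac12,\frac12,0)$. Theorem~\ref{thm:model} identifies the perfect models that agree with the data: they are those on which the potential attains its maximum.

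\section{Conclusion}

Consistency across populations and sharing among duplicates can coexist. With Marginal Range and Continuity, they determine the global score, and exact averaging then determines the local score at positive weights. The impossibilities of~\cite{harel} are avoided by replacing the MCI properties with Duplication, allowing ties, letting local scores use global weights, and weakening data-model consistency to attainability.

Two limitations remain. The potential is not concave in general, and we give no efficient algorithm for maximizing it. Also, the score does not remove the collider effects discussed in~\cite{harel}, since any feature with a positive ablation score receives positive importance. Finding broad classes of value functions on which $\Psi$ is tractable is a natural next step.

\begin{thebibliography}{99}

\bibitem{shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 1953.

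\bibitem{lundberg} S.~Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.

\bibitem{covert} I.~Covert, S.~Lundberg, and S.-I. Lee. Understanding global feature contributions with additive importance measures. \emph{NeurIPS}, 2020.

\bibitem{catav} A.~Catav et al. Marginal contribution feature importance -- an axiomatic approach for explaining data. \emph{ICML}, 2021.

\bibitem{harel} N.~Harel, U.~Obolski, and R.~Gilad-Bachrach. Inherent inconsistencies of feature importance. arXiv:2206.08204, 2022.

\bibitem{weber} R.~J. Weber. Probabilistic values for games. In \emph{The Shapley Value}. Cambridge University Press, 1988.

\bibitem{janssen} J.~Janssen, V.~Guan, and E.~Robeva. Ultra-marginal feature importance: Learning from data with causal guarantees. \emph{AISTATS}, 2023.

\bibitem{zheng} C.~Zheng and G.~Raskutti. MinShap: A Shapley-based framework for feature redundancy. arXiv:2604.15107, 2026.

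\bibitem{caraker} D.~Caraker, B.~Arnold, and D.~Rhoads. The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492, 2026.

\bibitem{agarwal} A.~Agarwal, M.~Dahleh, and T.~Sarkar. A marketplace for data: An algorithmic solution. \emph{ACM EC}, 2019.

\bibitem{han} D.~Han, M.~Wooldridge, A.~Rogers, O.~Ohrimenko, and S.~Tschiatschek. Replication robust payoff allocation in submodular cooperative games. arXiv:2006.14583.

\bibitem{bbs} F.~Brandl, F.~Brandt, and H.~G. Seedig. Consistent probabilistic social choice. \emph{Econometrica}, 84, 2016.

\bibitem{young} H.~P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics}, 28, 1975.

\bibitem{kalai} E.~Kalai and D.~Samet. On weighted Shapley values. \emph{International Journal of Game Theory}, 16, 1987.

\bibitem{vorobev} N.~N. Vorob'ev and A.~N. Liapounov. The proper Shapley value. In \emph{Game Theory and Applications IV}, 1998.

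\bibitem{brink15} R.~van den Brink, R.~Levínský, and M.~Zelený. On proper Shapley values for monotone TU-games. \emph{International Journal of Game Theory}, 44, 2015.

\bibitem{brink20} R.~van den Brink, R.~Levínský, and M.~Zelený. The Shapley value, the proper Shapley value, and sharing rules for cooperative ventures. \emph{Operations Research Letters}, 48, 2020.

\bibitem{gn} A.~Guerdjikova and K.~Nehring. Weighing experts, weighing sources: The diversity value. Working paper, 2014.

\bibitem{nash} F.~Brandl, F.~Brandt, M.~Greger, D.~Peters, C.~Stricker, and W.~Suksompong. Funding public projects: A case for the Nash product rule. arXiv:2005.07997.

\bibitem{ito} M.~Ito, A.~Saito, and T.~Nishizeki. Secret sharing scheme realizing general access structure. \emph{IEEE Globecom}, 1987.

\bibitem{osband} K.~Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley, 1985.

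\end{thebibliography}

\appendix

\section{Properties of the Self-Weighted Score}
\label{app:exist}

\begin{lemma}\label{lem:pot}
Let $\nu=\sum_Ta_Tu_T$ be monotone, and let $p\in\R_+^F$ have support $R$.
\begin{enumerate}
\item[(a)] If $\nu(R)<\nu(F)$, then $W_\nu(p)=-\infty$. Otherwise $p(T)>0$ whenever $a_T\ne0$, and~\eqref{eq:pot} holds with the zero terms omitted.
\item[(b)] The supremum of $W_\nu$ equals its supremum over positive vectors.
\item[(c)] The map $(\nu,p)\mapsto W_\nu(p)$ is upper semicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}
The numerator in~\eqref{eq:int} is $N(t)=\sum_Ta_T(e^{-t}-e^{-tp(T)})$. Thus $N(t)/t$ extends to $t=0$ and is jointly continuous in $(\nu,p,t)$. Monotonicity gives $N(t)\le\nu(F)e^{-t}$, so the integral exists in $[-\infty,\infty)$.

As $t\to\infty$, $N(t)\to\nu(R)-\nu(F)$, which proves the first case of (a). In the second case, monotonicity gives $\nu(F\setminus Z)=\nu(F)$ for all $Z\subseteq F\setminus R$. By~\eqref{eq:basis}, $a_T=0$ whenever $T\cap R=\emptyset$. Now apply $\int_0^\infty(e^{-t}-e^{-st})\,dt/t=\log s$ to each remaining term.

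By (a), a finite value $W_\nu(p)$ is a limit of values at positive vectors. This proves (b). Finally,
\[W_\nu(p)=\inf_{M\ge1}\Big(\int_0^M\frac{N(t)}t\,dt+\nu(F)e^{-M}-p(F)\Big)\]
is an infimum of continuous functions, which proves (c).
\end{proof}

\subsection{Proposition~\ref{prop:basic}}

\begin{proof}
If $\nu=0$, then $\Psi(\nu)=\{0\}$. Otherwise, whenever $W_\nu(p)$ is finite and $s>0$,
\begin{equation}\label{eq:scale}
W_\nu(sp)=W_\nu(p)+\nu(F)\log s-(s-1)p(F).
\end{equation}
This is maximized exactly when $sp(F)=\nu(F)$. The maximization therefore reduces to the compact simplex $p(F)=\nu(F)$, and a maximum exists by Lemma~\ref{lem:pot}(c).

Let $p$ be a maximizer. Lemma~\ref{lem:pot}(a) gives $\nu(\operatorname{supp}p)=\nu(F)$. Hence features of rate zero, which come last, have $\Sh_i^p(\nu)=0=p_i$. If $p_i>0$, then $\partial_iW_\nu(p)=0$, that is, $\sum_{T\ni i}a_T/p(T)=1$. By~\eqref{eq:sh}, $\Sh^p_i(\nu)=p_i$.

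Strict value functions form the interior of the monotone cone, and its boundary has measure zero. For strict $\nu$, all maximizers are positive. On this interior, $\nu\mapsto\max_pW_\nu(p)$ is a finite supremum of affine functions, so it is convex and differentiable almost everywhere. In the coordinates $(a_T)$, every maximizer $p$ gives the subgradient $(\log p(T))_T$. At a point of differentiability the subgradient is unique, and hence so is $p$.
\end{proof}

\subsection{The four properties}

Marginal Range holds because $p_i=\Sh_i^p(\nu)$ is an average of marginal contributions.

For Population Consistency, note that $W_{\alpha\nu_1+(1-\alpha)\nu_2}=\alpha W_{\nu_1}+(1-\alpha)W_{\nu_2}$. If the two summands have a common maximizer, the maximizers of the sum are exactly their common maximizers.

For Duplication, if $S_t\subseteq G$ is generated by rates $r$, then $\pi(S_t)$ is generated by rates $\pi r$. Hence $W_{\nu^\pi}(r)=W_\nu(\pi r)$, and $r\mapsto\pi r$ maps $\R_+^G$ onto $\R_+^F$.

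For Continuity, let $\nu_k\to\nu$, $p_k\in\Psi(\nu_k)$ and $p_k\to p$. For every positive $q$,
\[W_\nu(q)=\lim_kW_{\nu_k}(q)\le\limsup_kW_{\nu_k}(p_k)\le W_\nu(p).\]
By Lemma~\ref{lem:pot}(b), $p\in\Psi(\nu)$. \qed

\section{Uniqueness Proof}
\label{app:unique}

Throughout this section, $\Phi$ satisfies Properties~\ref{p:range}--\ref{p:dup}. Marginal Range implies that $\Phi(p)=\{p\}$ for every additive $p\ge0$, and that explanations of strict value functions are positive. By induction, Population Consistency extends to finite convex combinations with positive weights, provided that all terms have a common explanation.

We use~\eqref{eq:pot} to define $V_w$ and $W_w$ for arbitrary value functions $w$. Then $V_w$ is linear in $w$, and $W_{w+w'}=W_w+V_{w'}$. A \emph{critical point of $w$} is a positive vector $r$ with $\nabla W_w(r)=0$. By~\eqref{eq:sh}, this is equivalent to $r=\Sh^r(w)$, and it implies $r(F)=w(F)$.

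\subsection{Explanations are critical points}

For positive $r$ and nonempty $T$, put
\[\nu_{r,T}=r(T)u_T+\sum_{i\notin T}r_iu_{\{i\}},\qquad \bar\nu_r=\frac1{2^{|F|}-1}\sum_{T\ne\emptyset}\nu_{r,T}.\]
The vector $r$ is a critical point of each of these functions. All coefficients of $\bar\nu_r$ are positive, so its potential has a negative definite Hessian.

\begin{lemma}\label{lem:crit}
Every positive $p\in\Phi(\nu)$ is a critical point of $\nu$. In particular, if $\nu$ is strict and has exactly one critical point $p$, then $\Phi(\nu)=\{p\}$.
\end{lemma}

\begin{proof}
The function $\nu_{r,T}$ is obtained from an additive function by duplication, so $r\in\Phi(\nu_{r,T})$. Suppose that $r$ is a critical point of $\mu=\sum_Tb_Tu_T$, and that
\begin{equation}\label{eq:small}
b_T>0\ \text{ for all }T,\qquad \lambda:=\sum_{|T|\ge2}\frac{b_T}{r(T)}<1 .
\end{equation}
Then
\[\mu=(1-\lambda)\,r+\sum_{|T|\ge2}\frac{b_T}{r(T)}\,\nu_{r,T}.\]
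Indeed, the difference of the two sides is additive. Both sides have weighted Shapley value $r$ under the weights $r$, so the difference is zero. Population Consistency now gives $r\in\Phi(\mu)$.

Let $\mu_\eps=(1-\eps)\bar\nu_p+\eps\nu$, with $0<\eps<1$. This is a convex combination of functions that are explained by $p$, and one of them is the additive function $\nu_{p,\{i\}}=p$. Hence $\Phi(\mu_\eps)=\{p\}$.

By the implicit function theorem, $\mu_\eps$ has a critical point $r_\eps$ that tends to $p$ as $\eps\to0$. The open conditions~\eqref{eq:small} hold for $(\bar\nu_p,p)$, so they hold for $(\mu_\eps,r_\eps)$ when $\eps$ is small. Thus $r_\eps\in\Phi(\mu_\eps)$, which forces $r_\eps=p$. Therefore $0=\nabla W_{\mu_\eps}(p)=\eps\nabla W_\nu(p)$.
\end{proof}

\subsection{A decomposition on a rectangle}

Fix $\theta>0$. Let $Q=[-\theta,1+\theta]\times[-1,1]$, with coordinates $(t,y)$, and put $z_0=(0,0)$ and $z_1=(1,0)$. A point $z\in Q$ is \emph{stationary} for $h\in C^2(Q)$ if $\nabla h(z)\cdot(z'-z)\le0$ for all $z'\in Q$. We say that $h$ is \emph{peaked} at an interior point $z$ if $z$ is its only stationary point and the Hessian there is negative definite.

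If $h$ is peaked at $z$, then so is every sufficiently $C^2$-close function whose gradient vanishes at $z$. Indeed, strict concavity persists on a small open disc around $z$. Outside that disc, $\max_{z''\in Q}\nabla h(z')\cdot(z''-z')$ has a positive lower bound over $z'$, by compactness.

\begin{lemma}\label{lem:four}
Let $g$ be smooth on $[-\theta,1+\theta]$, with $g(1)>g(0)$. There are smooth functions $h_1,h_2$ peaked at $z_0$, and $h_3,h_4$ peaked at $z_1$, such that $g(t)+h_1+h_2-h_3-h_4$ is constant on $Q$.
\end{lemma}

\begin{proof}
Normalize $g(0)=0$ and write $g(1)=2\beta>0$. Let $\gamma(t)=\eta t(1-t)$. Choose $\eta>0$ so small that
\[|\gamma(t)+\gamma'(t)(\sigma-t)|\le1\qquad\text{for }\sigma\in\{0,1\}\text{ and }t\in[-\theta,1+\theta].\]
The function $\omega(t)=(g(t)-2\beta t)/\gamma(t)$ is smooth, because its numerator vanishes at the two simple zeros of $\gamma$. Put
\[\omega_0(t)=-t\,\omega(1),\qquad \omega_1(t)=\omega(t)-t\,\omega(1).\]
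Then $\omega_\sigma(\sigma)=0$ and $\omega_1-\omega_0=\omega$. Let $\Lambda$ bound $|\omega_0'|$ and $|\omega_1'|$, and choose $K$ with $2K\beta>\Lambda^2$. For $\sigma\in\{0,1\}$ and each of the two functions $\zeta=y$ and $\zeta=\gamma(t)-y$, define
\[H_{\sigma,\zeta}=-\tfrac\beta2(t-\sigma)^2-K\zeta^2+\zeta\,\omega_\sigma(t).\]
We have $H_{1,\zeta}-H_{0,\zeta}=\beta t-\beta/2+\zeta\omega$. Summing over the two choices of $\zeta$ gives $2\beta t-\beta+\gamma\omega=g-\beta$. It remains to show that $H_{\sigma,\zeta}$ is peaked at $z_\sigma$.

Use $(t,\zeta)$ as coordinates. At $z_\sigma$ we have $(t,\zeta)=(\sigma,0)$, the gradient vanishes, and the Hessian
\[\begin{pmatrix}-\beta&\omega_\sigma'(\sigma)\\ \omega_\sigma'(\sigma)&-2K\end{pmatrix}\]
is negative definite. Along the vector field $\dot t=\sigma-t$, $\dot\zeta=-\zeta$, the derivative of $H_{\sigma,\zeta}$ is
\[\beta(t-\sigma)^2+2K\zeta^2-\zeta\omega_\sigma(t)-\zeta\omega_\sigma'(t)(t-\sigma)
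\ \ge\ \beta(t-\sigma)^2+2K\zeta^2-2\Lambda|\zeta||t-\sigma|.\]
This is positive away from $z_\sigma$. In the original coordinates, the vector field at $z=(t,y)$ equals $z'-z$. Here $z'=(\sigma,0)$ if $\zeta=y$, and $z'=(\sigma,\gamma(t)+\gamma'(t)(\sigma-t))$ if $\zeta=\gamma(t)-y$. In both cases $z'\in Q$, so no point other than $z_\sigma$ is stationary.
\end{proof}

\subsection{Realizing the rectangle with duplicates}

Fix a monotone $\nu$ and distinct positive vectors $p,q$, such that $p(F)=q(F)$ and $q-p$ is rational. Write $q-p=\kappa k$, with $\kappa>0$ and $k\in\mathbb Z^F$. Let $k_i^+$ and $k_i^-$ be the positive and negative parts of $k_i$. Fix a feature $i_0$, and take $\theta>0$ so small that
\[s_i:=\min(p_i,q_i)-\theta|q_i-p_i|-2\theta\cdot\one[i=i_0]>0\qquad\text{for all }i.\]
The rectangle $Q$ is the set on which the following affine functions are all nonnegative:
\[\ell_1=\kappa(t+\theta),\qquad \ell_2=\kappa(1+\theta-t),\qquad \ell_3=\theta(1+y),\qquad \ell_4=\theta(1-y).\]

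For an integer $m\ge2$, form a set of copies $G=A\sqcup G_1\sqcup G_2\sqcup G_3\sqcup G_4$, with its map $\pi:G\to F$, as follows.
\begin{itemize}
\item $A$ contains one copy of each feature.
\item $G_1$ contains $mk_i^+$ copies of each $i$, and $G_2$ contains $mk_i^-$ copies of each $i$.
\item $G_3$ and $G_4$ each contain $m$ copies of $i_0$.
\end{itemize}
Thus $|G_1|=|G_2|\ge m$ and $|G_3|=|G_4|=m$. Define an injective affine map $\xi:Q\to\R_+^G$ by $\xi_a=s_{\pi(a)}$ for $a\in A$, and $\xi_a=\ell_j/m$ for $a\in G_j$. It sends interior points to positive vectors, and direct substitution gives
\begin{equation}\label{eq:line}
\pi\xi(t,y)=p+t(q-p).
\end{equation}

A \emph{block} is a singleton in $A$, or a pair $\{a,a'\}$ with $(a,a')\in G_1\times G_2$ or $(a,a')\in G_3\times G_4$. On $P=\xi(Q)$, each block $T$ has a constant weight $c_T>0$. Conversely, these weights force a vector to be constant on each $G_j$, so
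\[P=\{r\in\R_+^G:r(T)=c_T\text{ for every block }T\}.\]
The direction space of $P$ is $L=\{v\in\R^G:v(T)=0\text{ for every block }T\}$.

All members of a block $T$ lie in the same number $D_T$ of blocks. Define the base value function $B=\sum_{T\text{ block}}(c_T/D_T)u_T$. Since $r(G)=\sum_{T\text{ block}}r(T)/D_T$,
\begin{equation}\label{eq:base}
W_B(r)=\sum_{T\text{ block}}\frac{c_T\log r(T)-r(T)}{D_T}.
\end{equation}
Hence $W_B$ is maximized exactly on $P$, and its gradient vanishes there.

Let $U$ be the linear span of the $u_T$ for which $T$ is a nonempty union of blocks. Note that $B\in U$. Every set in the expansion of $\nu^\pi=\sum_Ta_Tu_{\pi^{-1}(T)}$, or of an element of $U$, contains a block. The corresponding functions $V$ are therefore smooth near every $r\ge0$ whose block weights are positive. In particular, they are smooth near $P$.

\begin{lemma}\label{lem:approx}
The following statements hold.
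\begin{enumerate}
\item[(a)] Let $h\in C^2(Q)$ and $\eta>0$. For every sufficiently large $m$ there is $d\in U$ such that $V_d\circ\xi-h$ has zero gradient at $z_0$ and $z_1$, and is within $\eta$ of a constant in $C^2(Q)$.
\item[(b)] Let $z$ be interior to $Q$, and let $f$ be differentiable near $\xi(z)$, with $\nabla(f\circ\xi)(z)=0$. There is $b\in U$ such that $V_b\circ\xi$ is constant and $\nabla V_b(\xi(z))=\nabla f(\xi(z))$.
\item[(c)] For every positive $r\in\R^G$ and every $v\in\R^G$, there is $b\in U$ with $\nabla V_b(r)=v$. It can be chosen so that $b\to0$ when $v\to0$ and $r$ stays bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal E$ be the span of the constants and the functions $\log\sum_jn_j\ell_j$, where $n_1,\dots,n_4$ are positive integers. This space does not depend on $m$. By scaling and continuity, its closure in $C^2(Q)$ contains these functions for all positive real $n_j$. The sums $\sum_jn_j\ell_j$ then form an open set of affine functions, and this set contains a positive constant. So the closure contains $\log(1+\alpha t+\alpha'y)$ for all small $\alpha,\alpha'$. Differentiating repeatedly in $\alpha,\alpha'$ at zero shows that it contains every monomial. Polynomials are dense in $C^2(Q)$, and hence so is $\mathcal E$.

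The continuous linear map $h\mapsto(\nabla h(z_0),\nabla h(z_1))$ is onto $\R^4$, so it is also onto when restricted to $\mathcal E$. Using a fixed right inverse, we can correct an approximation of $h$ so that it has the same gradients as $h$ at both points and remains arbitrarily close to $h$.

This approximation uses finitely many vectors $(n_j)$. Let $m$ be at least as large as all their entries. A set $T$ consisting of $n_j$ elements from each $G_j$ is a union of blocks, and
\[V_{u_T}\circ\xi=\log\sum_jn_j\ell_j-\log m .\]
The corresponding combination of the $u_T$ is the required $d$.

(b) The vector $\nabla f(\xi(z))$ is orthogonal to $L$, so it equals $\sum_{T\text{ block}}\beta_T\one_T$ for some numbers $\beta_T$. Take $b=\sum_{T\text{ block}}\beta_Tc_Tu_T$.

(c) The indicator vectors of unions of blocks span $\R^G$. Indeed, the singletons in $A$ are blocks. For $a\in G_1$, choose another $a'\in G_1$ and any $a''\in G_2$, and write $\one_{\{a\}}=\one_{\{a,a',a''\}}-\one_{\{a',a''\}}$. The other $G_j$ are treated in the same way. We can therefore write $v=\sum_T\beta_T(v)\one_T$, where the sum is over unions of blocks and the $\beta_T$ are fixed linear functionals. Take $b=\sum_T\beta_T(v)\,r(T)\,u_T$.
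\end{proof}

From now on, let $e(S)=|S|$, so that $V_e(r)=\sum_a\log r_a$. The next lemma turns peaked functions into value functions to which Lemma~\ref{lem:crit} applies. The integer $m$ is fixed.

\begin{lemma}\label{lem:single}
Let $d\in U$ or $d\in\nu^\pi+U$, and suppose that $V_d\circ\xi$ is peaked at $z$. Let $d_\eps\in d+U$ and $\delta_\eps>0$ satisfy $d_\eps\to d$ and $\delta_\eps\to0$ as $\eps\downarrow0$. For all sufficiently small $\eps>0$, the function
\[\mu_\eps=B+\eps(d_\eps+\delta_\eps e)\]
is strict and has at most one critical point.
\end{lemma}

\begin{proof}
\emph{Monotonicity.} Let $b$ range over a bounded subset of $U$, and consider the marginal contribution of $a$ to $S$. If some block containing $a$ is disjoint from $S$, then $\Delta_aB(S)\ge\min_Tc_T/D_T>0$. Otherwise, every union of blocks containing $a$ meets $S$, so $\Delta_aB(S)=\Delta_ab(S)=0$. Hence $B/2+\eps b$ is monotone for small $\eps$. Since $\nu^\pi$ is monotone and $e$ is strict, both $\mu_\eps-B/2$ and $\mu_\eps$ are strict.

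\emph{Location of critical points.} Let $r$ be a critical point of $\mu_\eps$. Then $r=\Sh^r(\mu_\eps)\ge\frac12\Sh^r(B)$, so $r(T)\ge c_T/(2D_T)$ for every block $T$. Also $r(G)=\mu_\eps(G)\le B(G)+1$ for small $\eps$. These inequalities define a fixed compact subset of $\R_+^G$. On it, $V_{d_\eps}\to V_d$ uniformly, together with the first two derivatives.

Take the inner product of $\nabla W_{\mu_\eps}(r)=0$ with $r'-r$, where $r'\in P$. Using~\eqref{eq:base} and $\sum_a(r'_a-r_a)/r_a\ge-|G|$, we obtain
\[\frac1\eps\sum_{T\text{ block}}\frac{(c_T-r(T))^2}{D_T\,r(T)}+\nabla V_{d_\eps}(r)\cdot(r'-r)\le\delta_\eps|G| .\]
The first term is nonnegative, and the second is bounded. Thus every limit $r^*$ of critical points as $\eps\to0$ lies in $P$ and satisfies $\nabla V_d(r^*)\cdot(r'-r^*)\le0$ for all $r'\in P$. Since $V_d\circ\xi$ is peaked at $z$, we get $r^*=\xi(z)$. By compactness, any given ball around $\xi(z)$ contains all critical points once $\eps$ is small.

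\emph{Uniqueness.} The quadratic form $J(v)=\sum_{T\text{ block}}v(T)^2$ is nonnegative and vanishes exactly on $L$. The Hessian of $V_d$ at $\xi(z)$ is negative definite on $L$. By compactness of the unit sphere (Finsler's lemma), there is $M>0$ such that $\nabla^2V_d(\xi(z))-MJ$ is negative definite on $\R^G$. For small $\eps$, the same holds for $\nabla^2V_{d_\eps}(r)-MJ$ at all $r$ in a fixed small ball of positive vectors around $\xi(z)$.

On this ball, $\nabla^2W_B\preceq-cJ$ for some $c>0$, and $V_e$ is concave. If also $\eps\le c/M$, then
\[\nabla^2W_{\mu_\eps}\preceq\eps\,(\nabla^2V_{d_\eps}-MJ)\prec0\]
throughout the ball. Hence it contains at most one critical point.
\end{proof}

\subsection{Explanations are global maximizers}

\begin{lemma}\label{lem:max}
Every positive $p\in\Phi(\nu)$ belongs to $\Psi(\nu)$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:pot}(b), some positive $q$ has $W_\nu(q)>W_\nu(p)$. Lemma~\ref{lem:crit} gives $p(F)=\nu(F)$, so by~\eqref{eq:scale} we may assume that $q(F)=p(F)$. After a small perturbation within this hyperplane, $q-p$ is rational. Apply the construction of the previous subsection. The function $g(t)=V_\nu(p+t(q-p))$ is smooth on $[-\theta,1+\theta]$, does not depend on $m$, and satisfies $g(1)>g(0)$. By~\eqref{eq:line}, $V_{\nu^\pi}\circ\xi=g$.

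\emph{Step 1: four perturbations.} Take $h_1,\dots,h_4$ from Lemma~\ref{lem:four}. Apply Lemma~\ref{lem:approx}(a) to $h_1,h_2,h_3$ with a common $m$, obtaining $d_1,d_2,d_3\in U$. Set
\begin{equation}\label{eq:d4}
d_4=\nu^\pi-B+d_1+d_2-d_3\ \in\ \nu^\pi+U .
\end{equation}
Since $V_B\circ\xi$ is constant, $V_{d_4}\circ\xi$ approximates $h_4$ up to a constant and has the same gradient as $h_4$ at $z_1$. Choose the approximations close enough that $V_{d_j}\circ\xi$ is peaked at $z_0$ for $j=1,2$, and at $z_1$ for $j=3,4$. The integer $m$ is now fixed. Put $r^0=\xi(z_0)$ and $r^1=\xi(z_1)$.

By Lemma~\ref{lem:approx}(b), we can adjust $d_1$ and $d_2$ so that
\begin{equation}\label{eq:at0}
\nabla V_{d_1}(r^0)=\nabla V_{d_2}(r^0)=0.
\end{equation}
Redefine $d_4$ by~\eqref{eq:d4}. Next, apply Lemma~\ref{lem:approx}(b) to $f=(V_{d_4}-V_{d_3})/2$ at $z_1$. Add the resulting function to $d_3$ and subtract it from $d_4$. This preserves~\eqref{eq:d4} and gives
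\begin{equation}\label{eq:at1}
\nabla V_{d_3}(r^1)=\nabla V_{d_4}(r^1).
\end{equation}
All these adjustments change the functions $V_{d_j}\circ\xi$ only by constants.

\emph{Step 2: a population explained by $r^0$.} By Lemma~\ref{lem:approx}(c), choose $b\in U$ with $\nabla V_b(r^0)=-\nabla V_e(r^0)$. For $j=1,2$, let
\[\mu_j=B+\eps(d_j+\eps b+\eps e).\]
By~\eqref{eq:at0}, $r^0$ is a critical point of both. For small $\eps$, Lemmas~\ref{lem:single} and~\ref{lem:crit} give $\Phi(\mu_1)=\Phi(\mu_2)=\{r^0\}$. Since $\pi r^0=p$, Duplication gives $r^0\in\Phi(\nu^\pi)$. By Population Consistency,
\begin{equation}\label{eq:first}
\Phi(\mu)=\{r^0\},\qquad\text{where}\quad\mu=\frac\eps2\,\nu^\pi+\Big(1-\frac\eps2\Big)\frac{\mu_1+\mu_2}2 .
\end{equation}
Using~\eqref{eq:d4}, we can rewrite $\mu$ as
\[\mu=B+\eps\Big(\frac{d_3+d_4}2+b_\eps+\delta_\eps e\Big),\qquad \delta_\eps=\eps\Big(1-\frac\eps2\Big),\qquad b_\eps=\delta_\eps b-\frac\eps4(d_1+d_2).\]
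Here $b_\eps\in U$ and $b_\eps\to0$.

\emph{Step 3: a second critical point of $\mu$.} Let $H=(V_{d_3}+V_{d_4})/2$. Its restriction to $P$ has a strict local maximum at $r^1$. Choose a closed ball $O$ of positive vectors, centered at $r^1$, such that $r^1$ is the only maximizer of $H$ on $P\cap O$. On $O$ we have $W_\mu=W_B+\eps H_\eps$, where $H_\eps\to H$ uniformly.

Let $\rho_\eps$ maximize $W_\mu$ on $O$. Since $r^1$ maximizes $W_B$,
\[0\le W_B(r^1)-W_B(\rho_\eps)\le\eps\big(H_\eps(\rho_\eps)-H_\eps(r^1)\big).\]
Every limit point of $\rho_\eps$ therefore lies in $P\cap O$ and has $H$-value at least $H(r^1)$. Hence $\rho_\eps\to r^1$. For small $\eps$, the point $\rho_\eps$ is interior to $O$, so it is a critical point of $\mu$.

\emph{Step 4: the same population is explained by $\rho_\eps$.} By~\eqref{eq:at1} and Lemma~\ref{lem:approx}(c), there are $b'_\eps\in U$ with $b'_\eps\to0$ and
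\[\nabla V_{b'_\eps}(\rho_\eps)=\tfrac12\big(\nabla V_{d_4}(\rho_\eps)-\nabla V_{d_3}(\rho_\eps)\big).\]
Define
\[\mu_3=B+\eps(d_3+b_\eps+b'_\eps+\delta_\eps e),\qquad \mu_4=B+\eps(d_4+b_\eps-b'_\eps+\delta_\eps e).\]
Then $\mu=(\mu_3+\mu_4)/2$. The gradients of $W_{\mu_3}$ and $W_{\mu_4}$ at $\rho_\eps$ are equal, and their average is $\nabla W_\mu(\rho_\eps)=0$. So $\rho_\eps$ is a critical point of both functions. For small $\eps$, Lemmas~\ref{lem:single} and~\ref{lem:crit} give $\Phi(\mu_3)=\Phi(\mu_4)=\{\rho_\eps\}$. Population Consistency now gives $\Phi(\mu)=\{\rho_\eps\}$. Since $\rho_\eps\to r^1\ne r^0$, this contradicts~\eqref{eq:first}.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Appendix~\ref{app:exist} shows that $\Psi$ has the four properties. If $\Phi$ has the first three, then Lemma~\ref{lem:max} gives $\Phi(\nu)\subseteq\Psi(\nu)$ for every strict $\nu$. By Proposition~\ref{prop:basic}, the two scores agree almost everywhere. Assume now that $\Phi$ also satisfies Continuity, and let $\nu$ be any monotone value function.

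Let $q\in\Psi(\nu)$, and put $\nu_\alpha=(1-\alpha)\nu+\alpha q$ for $0<\alpha<1$. Population Consistency of $\Psi$ gives $\Psi(\nu_\alpha)=\{q\}$. The functions $\nu_\alpha+e/k$ are strict, so we can choose
\[p_k\in\Phi(\nu_\alpha+e/k)\subseteq\Psi(\nu_\alpha+e/k).\]
These vectors are bounded. By Continuity of both scores, any limit point lies in $\Phi(\nu_\alpha)\cap\Psi(\nu_\alpha)$. Hence $q\in\Phi(\nu_\alpha)$, and letting $\alpha\to0$ gives $q\in\Phi(\nu)$. Thus $\Psi\subseteq\Phi$ everywhere.

Conversely, let $p\in\Phi(\nu)$. Then $p\ge0$, and $\Phi((1-\alpha)\nu+\alpha p)=\{p\}$. This set contains the nonempty set $\Psi((1-\alpha)\nu+\alpha p)$, so the latter also equals $\{p\}$. Letting $\alpha\to0$ gives $p\in\Psi(\nu)$.
\end{proof}

\section{Local-Global and Data-Model Proofs}
\label{app:rest}

\subsection{Theorem~\ref{thm:local}}

\begin{proof}
The map $\Sh^p$ is linear and fixes additive functions. For every $p\in\Psi(\nu)$, Proposition~\ref{prop:basic} therefore gives $\E[\Sh^p(\nu_x)]=\Sh^p(\nu)=p$.

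Conversely, let $\psi$ satisfy both properties. Fix a value function $w$ and a positive $p$, and put $v=\Sh^p(w)$. A value function with positive coefficients is monotone and has a concave potential, so its critical points are explanations under $\Psi$. In particular $p\in\Psi(\bar\nu_p)$, and the population concentrated at $\bar\nu_p$ shows that $\psi(\bar\nu_p,p)=p$.

Now give probability $\eps$ to $w$, probability $\eps$ to the additive function $2p-v$, and probability $1-2\eps$ to $\bar\nu_p$. For small $\eps>0$, the mean $\nu$ has positive coefficients. Also
\[\Sh^p(\nu)=\eps v+\eps(2p-v)+(1-2\eps)p=p,\]
so $p\in\Psi(\nu)$. The two properties give
\[\eps\,\psi(w,p)+\eps(2p-v)+(1-2\eps)p=p,\]
and hence $\psi(w,p)=v$.
\end{proof}

\subsection{Theorem~\ref{thm:model}}

\begin{proof}
Let $R$ be perfect. By Marginal Range, every element of $\Psi(\nu|_R)$ is supported in $R$. For rates $p$ supported in $R$, we have $S_t\subseteq R$ and $\nu|_R(F)=\nu(F)$. Hence~\eqref{eq:int} gives $W_{\nu|_R}(p)=W_\nu(p)$, which proves the first assertion.

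If $p\in\Psi(\nu)$, then $R=\operatorname{supp}p$ is perfect by Proposition~\ref{prop:basic}. The maximum of $W_\nu$ over vectors supported in $R$ is attained at $p$ and equals the unrestricted maximum. Therefore $p\in\Psi(\nu|_R)\subseteq\Psi(\nu)$.
\end{proof}

\end{document}
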